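# A Last-Pull Proof of the Regret Upper Bound for Multi-Armed Bandits with Free Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bandits in which an initial block of pulls is not charged to the regret. Hou, Zhong and Tan (2026) showed that if KL-UCB is run after such a block, each free pull of a suboptimal item replaces one charged pull, up to the usual logarithmic threshold. We give a shorter, self-contained proof of this theorem at full strength. It combines a deterministic inequality at the last pull of an item with one moment bound, which serves both the optimal and the suboptimal items. The moment bound follows from Jensen's inequality and the fact that a binomial probability is at most one. No tail inequality, peeling argument or sum over time steps is needed. We also give short proofs of amended versions of two companion results.

## 1 Introduction

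This paper revisits regret minimization with free exploration (FE), introduced by Hou, Zhong and Tan (2026), henceforth HZT. An agent makes $T_{\rm FE}$ pulls at no cost and then enters a regret accumulation (RA) phase that lasts until time $T$. Our target is HZT's main regret theorem (their Theorem 7, "Upper Bound on the Regret"). It bounds the regret of an arbitrary FE policy followed by KLUCB-H, the version of KL-UCB that keeps the free observations.

### 1.1 Motivating Example

Suppose that the FE policy samples a bad item until its empirical mean happens to look good. The sample size then depends on the rewards, and the RA phase begins with a misleading estimate. To cover all such policies at once, we bound the final pull count of the item by the larger of its FE count and a quantity determined by the horizon and the reward sequences alone. The dependence created by the FE policy then never enters the analysis.

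### 1.2 Main Contributions

- We prove all three assertions of HZT's regret theorem (Theorem 2). The whole proof is in Appendix A.1. It does not need their exponential-family, variance or $T_{\rm FE}=O(\ln T)$ assumptions.
- The proof has fewer ingredients than the shortest analyses of KL-UCB that we know, even those without an FE phase. See Table 1.
- We also treat HZT's guarantee for the FE policy UFE and their two-valued lower bound (Propositions 5 and 7). These two statements differ from the printed ones, and we list the differences. Theorem 2 uses neither.

| Analysis | Optimal item | Suboptimal item |
|---|---|---|
| HZT | Self-normalized bound proved by peeling, summed over time | A second imported deviation lemma |
| Lattimore and Szepesvári (no FE) | Chernoff bound, comparison of divergences, sums over sample size and time | A second Chernoff estimate |
| Honda (no FE) | Chernoff bound, comparison of divergences, integration by parts | Hoeffding's inequality |
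| This paper | Jensen's inequality and a binomial sum | The same lemma, applied to $1-X$ |

*Table 1: Probabilistic ingredients of the regret analyses.*

### 1.3 Related Works

HZT decompose the RA pulls into sums of indicators and invoke Theorem 10 and Lemma 8 of Garivier and Cappé (2011). Prevost et al. (2026) prove a bound of a similar form for a different, nonparametric index that uses adaptively collected data from a related instance.

Two analyses of ordinary KL-UCB are closest to ours. Lattimore and Szepesvári (2020, Chapter 10) use an integrable random time after which the optimal index stays above $\mu_1-\varepsilon$. Honda (2019), following earlier work with Takemura, bounds the time spent below that level by exponentials of empirical divergences. We borrow both ideas. Examining the last pull is also a familiar device in UCB analyses.

Our moment computation adapts the reduction to Bernoulli variables and the binomial cancellation in Maurer (2004). The inequality behind it is that of the method of types, which Maillard, Munos and Stoltz (2011) used for bandits. Our contribution is to combine these ideas so that one moment bound and one sample-path inequality give the entire theorem.

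## 2 Problem Formulation

**Notations.** Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$, with $1/\infty=0$ and $0^0=1$. Let $D_{\rm kl}$ be the KL divergence, and put
$$\mathrm d(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y},\qquad \mathrm d^+(x,y)=\mathrm d(x,y)\mathbf 1\{x<y\}.$$
The function $\mathrm d^+$ is convex and nonincreasing in $x$, and nondecreasing in $y$. Also $\mathrm d(1-x,1-y)=\mathrm d(x,y)$.

An instance $\nu$ consists of distributions $\nu_1,\dots,\nu_L$ on $[0,1]$ with means $\mu_1\ge\dots\ge\mu_L$ and gaps $\Delta_i=\mu_1-\mu_i$. The $s$-th pull of item $i$ returns $X_{i,s}\sim\nu_i$, and all these rewards are independent. Let $\hat\mu_i^s$ be the average of $X_{i,1},\dots,X_{i,s}$.

Let $T_{i,t}$ count the pulls of $i$ up to time $t$, and abbreviate $N_i=T_{i,T_{\rm FE}}$. The regret of a policy $\pi$ and its asymptotic rate are
$$R_{T_{\rm FE}+1:T}=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E[T_{i,T}-N_i],\qquad \overline{\mathfrak R}(\pi,\nu)=\limsup_{T\to\infty}\frac{R_{T_{\rm FE}+1:T}}{\ln T}.$$
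Both the budget and the FE policy may depend on $T$. We assume only that $2\le T_{\rm FE}<T$, which holds for large $T$ in HZT's regime.

## 3 $(\alpha,\beta)$-Probably Saving Policies

The following notions are due to HZT. Set $m_i=\ln T/D_{\rm kl}(\nu_i,\nu_1)$ for suboptimal items and $m_i=\infty$ for optimal ones. With $i_{\rm FE}=\max\{j:\sum_{i\ge j}m_i\ge T_{\rm FE}\}$, the empirical and oracle savings are
$$\widehat{\rm Save}=\sum_{i:\Delta_i>0}\Delta_i\min\{N_i,m_i\},\qquad {\rm Save}^*=\sum_{i>i_{\rm FE}}\Delta_im_i+\Delta_{i_{\rm FE}}\Big(T_{\rm FE}-\sum_{i>i_{\rm FE}}m_i\Big).\tag{1}$$
The last term is nonnegative by the maximality of $i_{\rm FE}$.

**Definition 1.** For $\alpha,\beta\in(0,1)$, a policy is *$(\alpha,\beta)$-probably saving* on $\nu$ if $\mathbb P_\nu(\widehat{\rm Save}\ge\alpha\,{\rm Save}^*)\ge1-O(T^{-\beta})$.

## 4 Upper Bound on the Regret

### 4.1 Regret Accumulation Policy: KLUCB-H

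Let $f(t)=\ln t+3\ln\ln t$. At each time $t>T_{\rm FE}$, KLUCB-H pulls an item maximizing
$$u_{i,t}=\max\{q\in[0,1]:s\,\mathrm d^+(\hat\mu_i^s,q)\le f(t)\},\qquad s=T_{i,t-1}.$$
An item with no observations has index $1$. Put $t_i=\lfloor f(T)/\mathrm d(\mu_i,\mu_1)\rfloor$.

**Theorem 2 (Upper Bound on the Regret; HZT, Theorem 7).** Let $\pi$ be any FE policy followed by KLUCB-H. Then
$$\overline{\mathfrak R}(\pi,\nu)\le\sum_{i:\Delta_i>0}\Delta_i\left(\frac1{\mathrm d(\mu_i,\mu_1)}-\liminf_{T\to\infty}\frac{\mathbb E[\min\{t_i,N_i\}]}{\ln T}\right).\tag{2}$$
If $\pi$ is $(\alpha,\beta)$-probably saving on $\nu$, then
$$\overline{\mathfrak R}(\pi,\nu)\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm d(\mu_i,\mu_1)}-\alpha\liminf_{T\to\infty}\frac{{\rm Save}^*}{\ln T}.\tag{3}$$
If, in addition, the rewards are Bernoulli, then
$$\overline{\mathfrak R}(\pi,\nu)\le\sum_{i\le i_{\rm FE}:\,\Delta_i>0}\frac{\Delta_i}{\mathrm d(\mu_i,\mu_1)}+\sum_{i>i_{\rm FE}}\frac{(1-\alpha)\Delta_i}{\mathrm d(\mu_i,\mu_1)}.\tag{4}$$
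In (4), $i_{\rm FE}$ is read as its limit superior if it varies with $T$.

The proof is in Appendix A.1. It rests on the following sample-path statement.

**Lemma 3 (Last Pull).** Fix a suboptimal item $i$ and $0<\varepsilon<\Delta_i/3$. There is an integrable function $V\ge0$ of the reward sequences of items $1$ and $i$ such that, for every horizon, budget and FE policy,
$$T_{i,T}\le\max\left\{N_i,\ \frac{f(T)}{\mathrm d(\mu_i+2\varepsilon,\mu_1-\varepsilon)}+V\right\}.$$

Thus KLUCB-H can only raise the count of an item to a ceiling that does not depend on the FE phase. Every free pull below the ceiling leaves room for one fewer charged pull.

**Remark 4.** The proof uses only that $f$ is nondecreasing, that $f(t)\ge\ln t$ in the RA phase, and that $f(T)/\ln T\to1$. It therefore also covers $f(t)=\ln t$, as Honda (2019) does without an FE phase.

### 4.2 Free Exploration Policy: UFE

Here and in Section 5, the rewards come from a known one-parameter exponential family. Let $K(x,y)$ be the KL divergence between its members with means $x$ and $y$. Fix $b>1$ and $c>2$, put $T(0)=0$, and define
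$$T(k)=\left\lceil\tfrac12b^{2k}\ln\big(2(k+1)^2T^\beta\big)\right\rceil,\qquad F(x,y)=\frac{c^2\ln T}{(c-2)^2K(x,y)}.$$

HZT's policy UFE starts with all items active and stops as soon as the budget is spent. Phase $k=1,2,\dots$ has three steps.

1. Bring each active item to $T(k)$ pulls. Let $\hat\mu_i(k)=\hat\mu_i^{T(k)}$, and let $\hat\mu_*(k)$ be the largest of these means.
2. Remove each active item with $\hat\mu_*(k)-\hat\mu_i(k)\ge cb^{-k}$.
3. Pull each newly removed item until it has at least $F(\hat\mu_i(k),\hat\mu_*(k))$ pulls.

For a suboptimal item $i$, let $P_i$ be the set of pairs $(x,y)$ such that
$$|x-\mu_i|\le r,\quad |y-\mu_1|\le r,\quad y-x\ge cr\qquad\text{for some }0<r\le\frac{\Delta_i}{c-2}.$$
Set
$$k_i^-=\Big\lfloor\log_b\tfrac{c-2}{\Delta_i}\Big\rfloor,\quad k_i^+=\Big\lceil\log_b\tfrac{c+2}{\Delta_i}\Big\rceil,\quad T_i^-=\inf_{P_i}F,\quad T_i^+=\max\Big\{T(k_i^+),\big\lceil\sup_{P_i}F\big\rceil\Big\}.$$
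For optimal items, set $k_i^\pm=\infty$. Let $\hat R$ be the infimum of $\sum_i\Delta_i\min\{n_i,m_i\}$ over integers $\kappa\ge1$ and vectors $(n_i)$ with sum $T_{\rm FE}$, subject to
$$\begin{aligned}T_i^-&\le n_i\le T_i^+&&\text{if }\kappa>k_i^+,\\ \min\{T(\kappa-1),T_i^-\}&\le n_i\le T_i^+&&\text{if }k_i^-\le\kappa\le k_i^+,\\ T(\kappa-1)&\le n_i\le T(\kappa)&&\text{if }\kappa<k_i^-.\end{aligned}\tag{5}$$

**Proposition 5.** UFE satisfies $\widehat{\rm Save}\ge\hat R$ with probability at least $1-LT^{-\beta}$.

**Corollary 6.** UFE followed by KLUCB-H satisfies
$$\overline{\mathfrak R}(\pi,\nu)\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm d(\mu_i,\mu_1)}-\liminf_{T\to\infty}\frac{\hat R}{\ln T}.$$

The proofs are in Appendix A.2. Apart from rounding, these statements amend HZT's Theorem 6 and Corollary 9 in two ways.

- HZT use only the radius $r=\Delta_i/(c-2)$. At that radius the constraints allow at most one pair $(x,y)$, which need not be the observed pair, so we include the smaller radii.
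- The maximum in $T_i^+$ and the minimum in (5) allow for step 3 adding no pulls. Both are redundant when $T(k_i^+)\le T_i^-$.

## 5 Lower Bound

Let $\nu$ have $L_{\rm g}$ good items of mean $\mu_1$ and $L_{\rm b}$ bad items of mean $\mu_L=\mu_1-\Delta$. Suppose that $T_{\rm FE}\sim\gamma L_{\rm b}m_L$ with $\gamma>0$. HZT construct three kinds of alternative instances, with parameters $\xi_j>0$.

- In $\nu^{(1)}$, the good items have mean $\mu_-$ and the bad items have mean $\mu_+$, where $\mu_\pm=(\mu_1+\mu_L\pm\xi_1)/2$.
- In $\nu^{(2,C)}$, a set $C$ of $L_{\rm c}<L_{\rm g}$ good items is lowered to $\mu_L-\xi_2$.
- In $\nu^{(3)}$, all good items are lowered to $\mu_L-\xi_3$.

Like HZT, we require that in each alternative the thresholds $m_i$ of its worst items sum to at least $T_{\rm FE}$. Define
$$\overline{\mathfrak S}=\limsup_{T\to\infty}\frac{\Delta\sum_{i>L_{\rm g}}\min\{m_i,\mathbb E_\nu N_i\}}{\ln T},\qquad \underline r_1=\frac{\beta K(\mu_L,\mu_1)}{L_{\rm b}\max\{K(\mu_1,\mu_-),K(\mu_L,\mu_+)\}}.$$
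By definition, $\overline{\mathfrak S}\le\Delta L_{\rm b}/K(\mu_L,\mu_1)$ for every $\gamma$.

**Proposition 7.** Let $\alpha>1/2$, and let $\pi$ be $(\alpha,\beta)$-probably saving on $\nu$.

(i) If $\gamma<\alpha/(1-\alpha)$ and $\pi$ is also $(\alpha,\beta)$-probably saving on $\nu^{(1)}$ and $\nu^{(3)}$, then $\gamma\ge\underline r_1$ and
$$\overline{\mathfrak S}\le\Delta\left(\frac{\gamma L_{\rm b}}{K(\mu_L,\mu_1)}-\frac\beta{K(\mu_1,\mu_L-\xi_3)}\right).$$

(ii) If $\gamma\le1$, $\xi_2>\frac{1-\alpha}{2\alpha-1}\Delta$, and $\pi$ is also $(\alpha,\beta)$-probably saving on every $\nu^{(2,C)}$, then
$$\overline{\mathfrak S}\le\Delta\left(\frac{\gamma L_{\rm b}}{K(\mu_L,\mu_1)}-\frac{\beta L_{\rm g}}{L_{\rm c}K(\mu_1,\mu_L-\xi_2)}\right).$$

Appendix B merges HZT's four change-of-measure arguments into one. Proposition 7 is weaker than the printed form of their Theorem 12 in three respects, each of which their argument also needs.

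- It excludes $\gamma=\alpha/(1-\alpha)$ and equality in the condition on $\xi_2$. At these values the two success events need not be disjoint.
- It assumes the saving property for every $C$. HZT use this when they take $C$ to be the least sampled good items.
- It keeps the integer $L_{\rm c}$, where HZT substitute a real lower bound $1/\zeta$ on this cardinality.

## 6 Conclusions and Future Works

**Conclusions.** The regret guarantee for KLUCB-H follows from an upper bound on the final pull counts that holds on every sample path. The only probabilistic estimate needed is that the random part of this bound is integrable.

**Future Works.** The reduction to Bernoulli variables uses bounded rewards. It would be useful to find an equally short moment bound for unbounded exponential families.

## Appendix A. Proof of the Upper Bounds

### A.1 Proof of Theorem 2

**Lemma 8 (Moment Bound).** Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$ and running averages $\bar Y_s$. For $0<q<\mu$, the variable
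$$Z=\sup_{s\ge1}e^{s\,\mathrm d^+(\bar Y_s,q)}$$
is integrable.

*Proof.* If $\mu=1$, then $Z=1$ almost surely, so assume $\mu<1$. The function $\varphi_s(x)=e^{s\,\mathrm d^+(x,q)}-1$ is convex and nonnegative, and it vanishes for $x\ge q$.

Given the $Y_j$, draw independent $B_j\sim{\rm Bern}(Y_j)$. Then $\mathbb E[\bar B_s\mid Y]=\bar Y_s$ and $s\bar B_s\sim{\rm Bin}(s,\mu)$. Jensen's inequality gives
$$\mathbb E\varphi_s(\bar Y_s)\le\mathbb E\varphi_s(\bar B_s)\le\sum_{0\le k<sq}\binom sk\mu^k(1-\mu)^{s-k}e^{s\,\mathrm d(k/s,q)}.$$
With $x=k/s$, the $k$-th term equals
$$\left[\binom skx^k(1-x)^{s-k}\right]\cdot\Big(\frac\mu q\Big)^k\Big(\frac{1-\mu}{1-q}\Big)^{s-k}.$$
The bracket is a binomial probability, so it is at most $1$. The remaining factor increases with $k$ because $\mu>q$, and at $k=sq$ it equals $e^{-s\,\mathrm d(q,\mu)}$. There are at most $s$ terms. Since $Z\le1+\sum_s\varphi_s(\bar Y_s)$,
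$$\mathbb EZ\le1+\sum_{s\ge1}s\,e^{-s\,\mathrm d(q,\mu)}<\infty.\qquad\blacksquare$$

**Proof of Lemma 3.** Put $p=\mu_i+\varepsilon$, $r=\mu_i+2\varepsilon$ and $q=\mu_1-\varepsilon$, so that $\mu_i<p<r<q<\mu_1$. Define
$$Z_1=\sup_{s\ge1}e^{s\,\mathrm d^+(\hat\mu_1^s,q)},\qquad Z_i=\sup_{s\ge1}e^{s\,\mathrm d^+(1-\hat\mu_i^s,1-p)},\qquad V=Z_1+\frac{\ln Z_i}{\mathrm d(r,p)}.$$
Lemma 8, applied to $(X_{1,s})_s$ and to $(1-X_{i,s})_s$, shows that $V$ is integrable. Note that $Z_1,Z_i\ge1$.

There is nothing to prove if $T_{i,T}\le\max\{N_i,Z_1\}$. Otherwise, let $t$ be the time of the last pull of $i$, and let $s=T_{i,T}-1\ge1$. Then $t>T_{\rm FE}$ and $t\ge T_{i,T}>Z_1$.

As $t\ge3$, we have $f(t)\ge\ln t>\ln Z_1$. Hence $u_{1,t}\ge q$, however many times item $1$ has been pulled. Item $i$ was chosen at time $t$, so $u_{i,t}\ge q$ as well, and therefore
$$s\,\mathrm d^+(\hat\mu_i^s,q)\le f(t)\le f(T).$$
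If $\hat\mu_i^s\le r$, this gives $s\le f(T)/\mathrm d(r,q)$. If $\hat\mu_i^s>r$, the definition of $Z_i$ gives $s\le\ln Z_i/\mathrm d(r,p)$. In both cases $T_{i,T}=s+1\le f(T)/\mathrm d(r,q)+V$. $\blacksquare$

**Proof of Theorem 2.** Fix a suboptimal item $i$. Let $\ell_i=\ln T/\mathrm d(\mu_i,\mu_1)$ and $a=f(T)/\mathrm d(\mu_i+2\varepsilon,\mu_1-\varepsilon)$. By Lemma 3,
$$\mathbb E[T_{i,T}-N_i]\le\mathbb E(\ell_i-N_i)_++|a-\ell_i|+\mathbb EV.$$
The ratio $(|a-\ell_i|+\mathbb EV)/\ln T$ tends to $0$ when we let $T\to\infty$ and then $\varepsilon\to0$. Since $(\ell_i-N_i)_+=\ell_i-\min\{\ell_i,N_i\}$, we obtain
$$R_{T_{\rm FE}+1:T}\le\sum_{i:\Delta_i>0}\Delta_i\big(\ell_i-\mathbb E\min\{\ell_i,N_i\}\big)+o(\ln T).$$
This proves (2), because $|t_i-\ell_i|=o(\ln T)$.

Replacing a reward $X$ by a ${\rm Bern}(X)$ draw cannot increase KL divergence, by the data-processing inequality. Thus $\mathrm d(\mu_i,\mu_1)\le D_{\rm kl}(\nu_i,\nu_1)$, that is, $\ell_i\ge m_i$. Consequently,
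$$R_{T_{\rm FE}+1:T}\le\sum_{i:\Delta_i>0}\Delta_i\ell_i-\mathbb E\,\widehat{\rm Save}+o(\ln T).\tag{6}$$
A probably saving policy has $\mathbb E\,\widehat{\rm Save}\ge(1-o(1))\,\alpha\,{\rm Save}^*$, which proves (3).

For Bernoulli rewards $m_i=\ell_i$, so (1) gives ${\rm Save}^*\ge\sum_{i>i_{\rm FE}}\Delta_i\ell_i$. Substituting this into (3) proves (4). $\blacksquare$

### A.2 Proof of Proposition 5 and Corollary 6

Hoeffding's inequality (1963) states that $\mathbb P(|\hat\mu_i^s-\mu_i|\ge r)\le2e^{-2sr^2}$. For $s=T(k)$ and $r=b^{-k}$, the right side is at most $T^{-\beta}/(k+1)^2$. So with probability at least $1-LT^{-\beta}$, we have $|\hat\mu_i^{T(k)}-\mu_i|<b^{-k}$ for all $i$ and $k$. We work on this event.

Since $c>2$, no optimal item is removed. Hence $|\hat\mu_*(k)-\mu_1|<b^{-k}$, and the empirical gap of an active item differs from $\Delta_i$ by less than $2b^{-k}$. This has two consequences.

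- If $i$ is removed in phase $k$, then $\Delta_i>(c-2)b^{-k}$. Thus $k\ge k_i^-$ and $(\hat\mu_i(k),\hat\mu_*(k))\in P_i$.
- If $i$ survives phase $k$, then $\Delta_i<(c+2)b^{-k}$. Thus $k<k_i^+$.

Let $\kappa$ be the phase in which the budget runs out.

If $i$ was removed in a phase $k<\kappa$, then $k_i^-\le k\le k_i^+$ and
$$N_i=\max\{T(k),\lceil F(\hat\mu_i(k),\hat\mu_*(k))\rceil\}\in[T_i^-,T_i^+].$$
As $\kappa>k_i^-$, this satisfies (5).

Otherwise, $i$ is active at the start of phase $\kappa$, so $\kappa\le k_i^+$ and $N_i\ge T(\kappa-1)$. If it is not removed in that phase, then $N_i\le T(\kappa)$, which is at most $T_i^+$ for suboptimal $i$. If it is removed, then $\kappa\ge k_i^-$ and $N_i\le T_i^+$.

So $(N_i)$ satisfies (5), and $\widehat{\rm Save}\ge\hat R$. Corollary 6 follows from (6). $\blacksquare$

## Appendix B. Proof of the Lower Bound

We use Lemma 1 of Kaufmann, Cappé and Garivier (2016). If $\nu_i$ and $\nu_i'$ are mutually absolutely continuous for every $i$, and the event $\mathcal E$ is determined by the first $T_{\rm FE}$ steps, it states that
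$$\sum_{i\in[L]}\mathbb E_\nu[N_i]\,D_{\rm kl}(\nu_i,\nu_i')\ge\mathrm d\big(\mathbb P_\nu(\mathcal E),\mathbb P_{\nu'}(\mathcal E)\big).$$

Let $B=\sum_{i>L_{\rm g}}N_i$, and let $\mathcal E$ be the success event of Definition 1 for $\nu$. On $\mathcal E$,
$$B\ge\alpha\min\{T_{\rm FE},L_{\rm b}m_L\}=\left(\frac\alpha{\max\{1,\gamma\}}+o(1)\right)T_{\rm FE}.$$

Let $\nu'$ be one of the alternatives and $\Delta'$ its largest gap. The originally bad items have gap $\theta\Delta'$ in $\nu'$, where $\theta=0$ for $\nu^{(1)}$ and $\nu^{(3)}$, and $\theta=\Delta/(\Delta+\xi_2)$ for $\nu^{(2,C)}$. In $\nu'$, the oracle saves $\Delta'T_{\rm FE}$ and the policy saves at most $\Delta'(T_{\rm FE}-B)+\theta\Delta'B$. Success for $\nu'$ therefore forces
$$B\le\frac{1-\alpha}{1-\theta}\,T_{\rm FE}.$$

In both parts of Proposition 7, the hypotheses give $\alpha(1-\theta)>(1-\alpha)\max\{1,\gamma\}$. The two success events are thus disjoint for large $T$, and $\mathbb P_{\nu'}(\mathcal E)=O(T^{-\beta})$. Using $\mathrm d(x,y)\ge x\ln(1/y)-\ln2$, we get
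$$\sum_{i\in[L]}\mathbb E_\nu[N_i]\,D_{\rm kl}(\nu_i,\nu_i')\ge(\beta-o(1))\ln T.\tag{7}$$

For $\nu^{(1)}$, the left side is at most $T_{\rm FE}\max\{K(\mu_1,\mu_-),K(\mu_L,\mu_+)\}$, so $\gamma\ge\underline r_1$. For $\nu^{(3)}$, it equals
$$(T_{\rm FE}-\mathbb E_\nu B)\,K(\mu_1,\mu_L-\xi_3).$$
For $\nu^{(2,C)}$, its average over all $C$ equals
$$\frac{L_{\rm c}}{L_{\rm g}}(T_{\rm FE}-\mathbb E_\nu B)\,K(\mu_1,\mu_L-\xi_2).$$
Both claimed bounds follow from (7), because $\overline{\mathfrak S}\le\Delta\limsup_{T\to\infty}\mathbb E_\nu B/\ln T$. $\blacksquare$
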